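\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\title{Worst-Case Analysis of Priority Sampling Beyond the Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that many small equal weights are the worst case for a priority sampling subset sum estimate, under every loss whose second derivative is nonnegative, nondecreasing and convex. The extremal distribution is a binomial divided by a gamma variable. With one extra sample, the same bound holds without monotonicity, and so covers all absolute central moments of order at least three. The extra sample cannot be dropped, and for general convex losses no fixed number of extra samples is enough. For the sum of the whole list, the comparison holds for every convex loss. In fact, of two lists with the same sum, the first is estimated at least as well for all sample sizes and convex losses exactly when it majorizes the second.
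\end{abstract}

\section{Background}
Consider a list of positive weights $w_1,\ldots,w_n$ with sum $W$. We wish to keep $k$ of the items, and later to estimate $W_\cI=\sum_{i\in\cI}w_i$ for a set $\cI$ that is revealed only after sampling. More generally, we may be asked for $\sum_i v_iw_i$, with coefficients $v_i\ge0$. Both methods below give item $i$ the \emph{priority} $q_i=w_i/u_i$, where $u_1,\ldots,u_n$ are independent and uniform on $(0,1)$.

\subsection{Threshold Sampling}
Threshold sampling fixes a number $z\ge 0$, keeps the items with $q_i>z$, and estimates $w_i$ by
\[
X_i(z)=\max(w_i,z)\cdot\mathbf 1[q_i>z].
\]
Write $X_\cI(z)=\sum_{i\in\cI}X_i(z)$, and let $N(z)$ be the number of items kept. The estimates are unbiased and independent, so their higher moments and tails are well understood. However, the sample size $N(z)$ is random.

\subsection{Priority Sampling}
Priority sampling \cite{DLT07,Ohl98} keeps the $k$ items of largest priority. It takes the threshold to be the $(k+1)$st largest priority $Z$, with $Z=0$ if $n\le k$, and returns
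\[
\hat w_i=X_i(Z),\qquad \hat W_\cI=\sum_{i\in\cI}\hat w_i,\qquad \hat W=\sum_{i=1}^n\hat w_i .
\]
With equal weights, this is the $k$-minimum values (KMV) sketch for counting distinct elements \cite{BJKST02,BHRSG07}. We use the following standard properties, which are proved in Appendix~\ref{app:facts}.

\begin{fact}\label{fact:basic}
\begin{enumerate}
\item[(i)] $\Pr[Z>z]\le (W/z)^{k+1}$.
\item[(ii)] If priorities are revealed in increasing order, $X_i(z)$ is a martingale in $z$. Optional stopping holds at every integrable stopping time, including $Z$, so $\E[\hat w_i]=w_i$. This remains true after conditioning on the priorities of any other items.
\item[(iii)] Let $k\ge2$. Let $\hat w_{-i}$ be the estimates of the items other than $i$, and let $\hat w^{(i)}$ be their estimates from a sample of size $k-1$ of the list without $i$. Then $\E[\hat w_i\,\psi(\hat w_{-i})]=w_i\,\E[\psi(\hat w^{(i)})]$ for every $\psi\ge0$.
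\end{enumerate}
\end{fact}

For $k\ge2$ the estimates are pairwise uncorrelated \cite{DLT07}, and Szegedy \cite{Sze06} proved that $\Var[\hat W]\le W^2/(k-1)$. Daliri, Freire, Musco, Santos and Zhang \cite{DFMSZ23} found a short proof of this bound. Their argument also shows that
\begin{equation}\label{eq:var}
\Var[\hat W_\cI]\le \frac{W\,W_\cI}{k-1}.
\end{equation}
They observe that the distribution of the threshold depends on the weights in a complicated way, and they work out the case of equal weights separately. In that case \eqref{eq:var} is asymptotically an equality. This suggests a question: \emph{are equal weights the worst case for the whole distribution of the error, or only for its variance?}

\subsection{The Worst-Case Weights}
We first describe the candidate. Let $\Gamma_{k+1}$ be a sum of $k+1$ independent standard exponential variables. Independently, draw $J_1,\ldots,J_k$ with replacement, with $\Pr[J_j=i]=w_i/W$. Define
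\[
Y_k=\frac{W}{\Gamma_{k+1}}\sum_{j=1}^k v_{J_j}.
\]
Its mean is $\sum_i v_iw_i$. For a subset sum, $v$ is the indicator vector of $\cI$, and $Y_k=W\cdot\Bin(k,W_\cI/W)/\Gamma_{k+1}$. This variable is what priority sampling returns when the items are cut into very small pieces.

\begin{fact}\label{fact:limit}
Consider a sequence of lists whose largest weight tends to $0$. Suppose that each item has a type $i\in\{1,\ldots,n\}$ with coefficient $v_i$, and that the total weight of type $i$ tends to $w_i$. Then the estimate from $k$ priority samples converges in distribution to $Y_k$. Expectations of continuous functions that are $O(1+x^k)$ also converge.
\end{fact}

\begin{theorem}\label{thm:main}
Let $\phi:[0,\infty)\to\mathbb R$ be twice continuously differentiable, with $\phi''$ nonnegative and convex.
\begin{enumerate}
\item[(a)] If $\phi''$ is also nondecreasing, then for all $k\ge1$ and all coefficients $v_i\ge0$,
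\[
\E\Big[\phi\Big(\sum_i v_i\hat w_i\Big)\Big]\le \E[\phi(Y_k)].
\]
\item[(b)] Without monotonicity, for all $k\ge2$ and every subset $\cI$,
\[
\E[\phi(\hat W_\cI)]\le\E[\phi(Y_{k-1})].
\]
\end{enumerate}
\end{theorem}

By Fact~\ref{fact:limit} and Fatou's lemma, the bound in (a) for a subset sum is exactly the supremum over all lists with the given $W$ and $W_\cI$. For example, for integers $2\le p\le k$,
\[
\sup\E[\hat W_\cI^{\,p}]=\frac{W^p\,\E[\Bin(k,W_\cI/W)^p]}{k(k-1)\cdots(k-p+1)},
\]
and $p=2$ is \eqref{eq:var}. Part (b) shows that for every real $p\ge3$, the supremum of $\E|\hat W_\cI-W_\cI|^p$ lies between $\E|Y_k-W_\cI|^p$ and $\E|Y_{k-1}-W_\cI|^p$. Markov's inequality gives bounds on both tails:
\[
\Pr[\hat W_\cI\ge x]\le\inf_{c<x}\frac{\E(Y_k-c)_+^3}{(x-c)^3},\qquad
\Pr[\hat W_\cI\le x]\le\inf_{c>x}\frac{\E(c-Y_{k-1})_+^3}{(c-x)^3}.
\]
In Appendix~\ref{app:limits} we show that (b) is false with $Y_k$ in place of $Y_{k-1}$. We also show that it is false for the absolute error, even with $Y_{k-j}$ for any fixed $j$.

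For the sum of the whole list, convexity alone is enough, and we can compare individual lists. Write $A\preceq B$ if $\E[\phi(A)]\le\E[\phi(B)]$ for all convex $\phi$. Let $T_h$ be the weight that remains after the $h$ largest items are removed.

\begin{theorem}\label{thm:total}
If two lists $w,w'$ satisfy $T_h\le T'_h$ for all $h\ge0$, then for every $k\ge1$,
\[
\hat W-W\ \preceq\ \hat W'-W'.
\]
Conversely, if this holds for every $k$, then $T_h\le T'_h$ for all $h\ge1$. In particular, when $W=W'$, it holds for every $k$ if and only if $w$ majorizes $w'$.
\end{theorem}

The closest earlier results beyond the variance are Thorup's. He gave confidence intervals for priority sampling \cite{Tho06}, and used union bounds to transfer concentration from threshold sampling up to constant factors \cite{Tho13}. The latter work allows limited independence, which ours does not, but it does not identify an extremal distribution. For weighted sampling without replacement, Cohen \cite{Coh15} bounds the variance by comparing the threshold with a gamma variable. Ben-Hamou, Peres and Salez \cite{BPS18} compare that method with sampling with replacement, when weights and values are ordered alike.

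Our theorems are analogues of the comparisons of Hoeffding \cite{Hoe56} and Gleser \cite{Gle75} for independent Bernoulli variables. Losses with a convex second derivative come from work of Eaton \cite{Eat74} and Pinelis \cite{Pin14} on independent sums. Thresholds are treated as stopping times by Ting \cite{Tin22}. Claim~\ref{clm:reduce} below is modeled on the behavior of martingales stopped at a barrier \cite{Roo69}, and Claim~\ref{clm:convex} on convexity preservation for diffusions \cite{Hob98}.

\section{Main Analysis}
We assume $n>k$, since otherwise the estimates are exact and Jensen's inequality gives the bounds. Recall that, for variables with the same mean, $A\preceq B$ follows from $\E(A-c)_+\le\E(B-c)_+$ for all $c$.

\subsection{An Exact Reduction to Threshold Sampling}
Fix $\cI$, and condition on the priorities outside $\cI$. Let $N_{\rm out}(z)$ count those that exceed $z$. For $c\in\mathbb R$, define
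\[
\gamma(z)=z\,(k-N_{\rm out}(z))+\sum_{i\in\cI}(w_i-z)_+,\qquad \zeta=\sup\{z\ge0:\gamma(z)\le c\},
\]
with $\zeta=0$ if the set is empty. Under the conditioning, $\zeta$ is a finite constant.

\begin{claim}\label{clm:reduce}
Conditionally on the priorities outside $\cI$, $\ \E(\hat W_\cI-c)_+=\E(X_\cI(\zeta)-c)_+$.
\end{claim}
\begin{proof}
An item with $w_i>z$ always has $q_i>z$. Hence
\begin{equation}\label{eq:barrier}
X_\cI(z)=\gamma(z)+z\,(N(z)-k),
\end{equation}
and in particular $\hat W_\cI=\gamma(Z)$. The function $\gamma$ is right-continuous, so $\gamma\ge c$ on $[\zeta,\infty)$. It jumps only upward, and its slope is at least $k-N(z)$, so it is nondecreasing on $[Z,\infty)$.

Suppose $Z<\zeta$. Then $X_\cI(z)\le\gamma(z)\le c$ for all $z\in[Z,\zeta)$. Since $X_\cI$ jumps only downward, both $\hat W_\cI$ and $X_\cI(\zeta)$ are at most $c$. This event contributes $0$ to both sides.

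Suppose $Z\ge\zeta$. Then $N(\zeta)\ge k$, so both variables are at least $c$, and the positive parts can be dropped. The event $Z\ge\zeta$ is determined at time $\zeta$. By optional stopping, it contributes equally to both sides.
\end{proof}

\begin{claim}\label{clm:cut}
Cut the items of $\cI$ into smaller items, and let $\hat W'_\cI$ be the new estimate of their sum. Then $\hat W_\cI\preceq\hat W_\cI'$.
\end{claim}
\begin{proof}
Condition on the outside priorities. Cutting can only lower $\gamma$, so $\zeta\le\zeta'$. The martingale property gives $X_\cI(\zeta)\preceq X_\cI(\zeta')$. By Claim~\ref{clm:reduce}, it remains to show that $X_\cI(z)\preceq X'_\cI(z)$ for fixed $z$, and by independence we may treat one item at a time. If $w_i\ge z$, then $X_i(z)$ is constant. Otherwise $X_i(z)/z$ is $0$ or $1$, and cutting replaces it with a nonnegative integer variable of the same mean. This suffices, since $\psi(j)\ge\psi(0)+j(\psi(1)-\psi(0))$ for convex $\psi$ and integers $j\ge0$.
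\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Sort both lists in decreasing order, and pad them with zeros to a common length. Since $T'_k\ge T_k>0$, both have more than $k$ nonzero weights. Apply Claim~\ref{clm:reduce} to each whole list, with $c=W+\delta$ and $c=W'+\delta$. Then
\[
\zeta=\sup\Big\{z\ge0: kz-\sum_i\min(w_i,z)\le\delta\Big\},
\]
and likewise for $\zeta'$. For every $h\ge0$,
\begin{equation}\label{eq:tails}
\sum_{i>h}\min(w_i,z)=\min_{j\ge h}\big((j-h)z+T_j\big).
\end{equation}
Taking $h=0$ shows that $\zeta\le\zeta'$. If $\zeta=0$, then $\E(\hat W-W-\delta)_+=(-\delta)_+$, which is at most $\E(\hat W'-W'-\delta)_+$ by Jensen's inequality. So suppose $\zeta>0$.

Put $y_i=\min(w_i,\zeta)$ and $y_i'=\min(w_i',\zeta')$. By \eqref{eq:tails}, $\sum_{i>h}y_i\le\sum_{i>h}y'_i$ for all $h$. Define
\[
z(y)=\frac{\delta+\sum_iy_i}{k},\qquad \Lambda(y)=z(y)\,\E(K-k)_+,
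\]
where $K=\sum_i\xi_i$ is a sum of independent Bernoulli variables with means $p_i=y_i/z(y)$. Continuity gives $z(y)=\zeta$ and $z(y')=\zeta'$. By Claim~\ref{clm:reduce} and \eqref{eq:barrier}, we must show that $\Lambda(y)\le\Lambda(y')$.

Along the segment from $y$ to $y'$, we have $1\ge p_1\ge p_2\ge\cdots\ge0$. Also $\partial_{p_i}\E(K-k)_+=\Pr[K-\xi_i\ge k]$ and $\sum_ip_i\Pr[K-\xi_i\ge k]=\E[K\,\mathbf 1[K>k]]$. The chain rule therefore gives
\[
\partial_i\Lambda=\Pr[K-\xi_i\ge k]-\Pr[K>k]=\Pr[K=k,\ \xi_i=0].
\]
These derivatives are nonnegative. They are nondecreasing in $i$, because
\[
\partial_j\Lambda-\partial_i\Lambda=(p_i-p_j)\Pr[K-\xi_i-\xi_j=k-1].
\]
Summation by parts now gives $\sum_i(y_i'-y_i)\partial_i\Lambda\ge0$ along the segment, as required.

For the converse, note that $\hat W-W=kZ-\sum_i\min(w_i,Z)\ge-T_k$. Equality is approached as all $u_i\to1$. Testing with $\phi(x)=(-T_k'-x)_+$ therefore gives $T_k\le T_k'$.
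\end{proof}

\subsection{Comparison with Equal Weights}
Theorem~\ref{thm:main} requires us to cut the items \emph{outside} $\cI$ as well. We will raise the threshold gradually, while treating each estimate $X_i(z)$ as about $X_i(z)/z$ pieces of weight $z$.

For a vector $m$ of nonnegative integers with sum $|m|\ge k$, consider a list with $m_i$ pieces of type $i$, all of weight $z$. A priority sample from this list has a count vector $s$ with $|s|=k$. All its pieces receive the same estimate $\hat z$. A \emph{payoff} is a function $f(s,z)\ge0$, twice continuously differentiable in $z>0$, such that $f$ and $\theta f$ are $O(z^k)$ as $z\to\infty$. Here and below, $\theta=z\,\frac{d}{dz}$. Let
\[
F(m,z)=\E[f(s,\hat z)].
\]
Thus $F=f$ when $|m|=k$. We often omit the argument $z$.

Suppose $|m|>k$. Given that the smallest priority is $t$, the remaining pieces behave as pieces of weight $t$. So $F(m,z)=\sum_jm_j\int_z^\infty F(m-e_j,t)\,z^{|m|}t^{-|m|-1}\,dt$, where $e_j$ is a unit vector. Differentiating,
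\begin{equation}\label{eq:rec}
(|m|-\theta)F(m)=\sum_jm_jF(m-e_j).
\end{equation}
By Fact~\ref{fact:basic}(i) and \eqref{eq:rec}, both $F$ and $\theta F$ are $O(z^k)$.

Let $a,b$ range over the $k$ pieces of $s$, and let $e_a$ and $v_a$ refer to the type of piece $a$. Sums over $a\ne b$ are over ordered pairs. For a type $i$, put
\[
f_1(s)=\sum_af(s-e_a+e_i),\qquad f_2(s)=\sum_{a\ne b}f(s-e_a-e_b+2e_i),
\]
\[
\cD_if=f_2-2(k-\theta)f_1+(k-\theta)(k+1-\theta)f .
\]

\begin{claim}\label{clm:convex}
If $\cD_if\ge0$ everywhere, then $D(m)=F(m+2e_i)-2F(m+e_i)+F(m)\ge0$ for all $|m|\ge k$.
\end{claim}
\begin{proof}
If $\psi=O(z^k)$ and $(j-\theta)\psi\ge0$ for some $j>k$, then $\psi\ge0$. Indeed, $z^{-j}\psi$ is nonincreasing and tends to $0$.

For $|s|=k$, \eqref{eq:rec} gives
\[
(k+1-\theta)F(s+e_i)=f+f_1,\qquad (k+1-\theta)(k+2-\theta)F(s+2e_i)=2f+4f_1+f_2 .
\]
Hence $(k+1-\theta)(k+2-\theta)D(s)=\cD_if(s)$. Two uses of the observation above give $D(s)\ge0$. For $|m|>k$, applying \eqref{eq:rec} at $m$, $m+e_i$ and $m+2e_i$ gives
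\[
(|m|+2-\theta)D(m)=\sum_jm_jD(m-e_j).
\]
The claim follows by induction on $|m|$.
\end{proof}

For a real vector $\mu\ge 0$, round each coordinate independently to a neighboring integer, so that the result $m$ has mean $\mu$. Let $\bar F(\mu,z)=\E[F(m,z)]$. We use this only when at least $k$ coordinates of $\mu$ are at least $1$.

\begin{claim}\label{clm:super}
Suppose that all weights are integer multiples of $\eta$, and that $\cD_if\ge0$ for every $i$ with $w_i>\eta$. Then $\E[\bar F(\hat w/Z,Z)]\le F(w/\eta,\eta)$.
\end{claim}
\begin{proof}
Let $\mu=X(z)/z$. The process $\bar F(\mu,z)$ equals $F(w/\eta,\eta)$ at $z=\eta$, and equals $\bar F(\hat w/Z,Z)$ at $z=Z$. We show that it is a supermartingale until time $Z$. Since it is nonnegative, Fatou's lemma then proves the claim.

The set $\{i:q_i>z\}$ is a finite Markov chain in $z$. Between its jumps, our process is continuous and piecewise smooth. Fix $z\in(\eta,Z)$ such that no $w_i/z$ is an integer, which excludes finitely many values. Call $i$ \emph{heavy} if $w_i>z$, and \emph{light} otherwise. A heavy coordinate is $\mu_i=w_i/z$, so $\theta\mu_i=-\mu_i$. A light coordinate is $0$ or $1$, and drops from $1$ to $0$ at rate $1/z$.

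Write $\nabla_iF(m)=F(m)-F(m-e_i)$. Let $m^i$ be $m$ with its $i$th coordinate replaced by $\lceil\mu_i\rceil$. Then $z$ times the drift is
\[
\E[\theta F(m)]-\sum_{i\text{ light}}\E[m_i\nabla_iF(m)]-\sum_{i\text{ heavy}}\mu_i\,\E[\nabla_iF(m^i)],
\]
with expectations over the rounding. As $z<Z$, we have $|m|>k$, and \eqref{eq:rec} says that $\theta F(m)=\sum_im_i\nabla_iF(m)$. Also, $m_i$ has mean $\mu_i$ and is independent of $m^i$. So the expression equals
\[
\sum_{i\text{ heavy}}\E\big[m_i\big(\nabla_iF(m)-\nabla_iF(m^i)\big)\big].
\]
Each difference is either $0$ or $-D(m-e_i)$, which is at most $0$ by Claim~\ref{clm:convex}.
\end{proof}

It remains to find payoffs with $\cD_if\ge0$. We use one for each tail:
\[
f(s,z)=\phi(z\langle v,s\rangle),\qquad \tilde f(s,z)=z\sum_{\ell}\phi(z\langle v,s-e_\ell\rangle),
\]
where $\ell$ ranges over the pieces of $s$.

\begin{claim}\label{clm:payoff}
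Let $g=\phi''$ be nonnegative and convex, and let $v\ge0$.
\begin{enumerate}
\item[(i)] If $g$ is nondecreasing, then $\cD_if\ge0$ for every $i$.
\item[(ii)] If $k\ge2$ and $v_i=0$, then $\cD_i\tilde f\ge0$.
\end{enumerate}
\end{claim}
\begin{proof}
Put $y_a=zv_a$, $x=\sum_ay_a$, $y=zv_i$ and $d_a=y-y_a$. By definition,
\begin{align*}
\cD_if={}&\sum_{a\ne b}\phi(x+d_a+d_b)-2\sum_a\big(k\phi(x+d_a)-(x+d_a)\phi'(x+d_a)\big)\\
&+k(k+1)\phi(x)-2kx\phi'(x)+x^2g(x).
\end{align*}
Let $U,U'$ be independent and uniform on $[0,1]$. We have
\[
\phi(x+d_a+d_b)-\phi(x+d_a)-\phi(x+d_b)+\phi(x)=d_ad_b\,\E[g(x+Ud_a+U'd_b)],
\]
and the derivative of $t\phi'(t)-\phi(t)$ is $tg(t)$. Substituting,
\[
\cD_if=x^2g(x)+2\sum_ad_a\E[(x+Ud_a)g(x+Ud_a)]+\sum_{a\ne b}d_ad_b\,\E[g(x+Ud_a+U'd_b)].
\]
Now introduce the first and second differences
\begin{align*}
g_a&=g(x+Ud_a)-g(x),\\
g_{ab}&=g(x+Ud_a+U'd_b)-g(x+Ud_a)-g(x+U'd_b)+g(x).
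\end{align*}
Collecting terms, and using $x+\sum_ad_a=ky$, we obtain
\begin{equation}\label{eq:key}
\cD_if=(ky)^2g(x)+2\sum_a\E\big[(ky-(1-U)d_a)\,d_ag_a\big]+\sum_{a\ne b}\E[d_ad_bg_{ab}].
\end{equation}
Convexity of $g$ gives $d_ad_bg_{ab}\ge0$, whatever the signs of $d_a$ and $d_b$. If $g$ is nondecreasing, then $d_ag_a\ge0$. Finally, $ky-(1-U)d_a\ge0$ because $d_a\le y$ and $y\ge0$. This proves (i).

For (ii), let $r=k-1$. Let $P_j$ be the sum of $\phi(x-y_{a_1}-\cdots-y_{a_j})$ over ordered $j$-tuples of distinct pieces. Since $v_i=0$,
\[
\tilde f=zP_1,\qquad \tilde f_1=z(P_1+P_2),\qquad \tilde f_2=z(2P_2+P_3).
\]
As $(k-\theta)(z\psi)=z(r-\theta)\psi$, it follows that
\[
\frac{\cD_i\tilde f}{z}=\big[P_3-2(r-\theta)P_2+(r-\theta)(r+1-\theta)P_1\big]+2\big[P_2-(r-\theta)P_1\big].
\]
Group the terms by the first piece $\ell$ of the tuple, and let $x_\ell=x-y_\ell$. The first bracket contributes $\cD_if(s-e_\ell)$, computed for sample size $r$. By \eqref{eq:key} with $y=0$, this is at least
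\[
-2\sum_{a\ne\ell}y_a^2\,\E\big[(1-U)\big(g(x_\ell-Uy_a)-g(x_\ell)\big)\big].
\]
By Taylor's formula, the second bracket, with its factor of $2$, contributes
\[
2\sum_{a\ne\ell}\big(\phi(x_\ell-y_a)-\phi(x_\ell)+y_a\phi'(x_\ell)\big)=2\sum_{a\ne\ell}y_a^2\,\E[(1-U)g(x_\ell-Uy_a)].
\]
The sum of the last two displays is $g(x_\ell)\sum_{a\ne\ell}y_a^2\ge0$.
\end{proof}

We can now put the claims together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The variables being compared have the same mean, so we may subtract from $\phi$ its tangent at that mean. A nonnegative convex $\phi''$ is a nonnegative mixture of the functions $1$, $(x-c)_+$ and $(c-x)_+$. The last kind is not needed if $\phi''$ is nondecreasing. By Tonelli's theorem, it suffices to prove (a) for $x^2$ and $(x-c)_+^3$, and (b) for these and $(c-x)_+^3$.

\emph{Part (a).} We may assume $v\ne0$. If $\phi$ has degree greater than $k$, then $\E[\phi(Y_k)]=\infty$. Otherwise $f$ is a payoff. Both sides of (a) are then continuous in $w$, by uniform integrability from Fact~\ref{fact:basic}(i). So assume that the weights are rational, and let $\eta$ divide all of them.

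Unbiasedness and Jensen's inequality give $F(m,z)\ge\phi(z\langle v,m\rangle)$, and hence $\bar F(\hat w/Z,Z)\ge\phi(\langle v,\hat w\rangle)$. By Claims~\ref{clm:super} and~\ref{clm:payoff}(i),
\[
\E[\phi(\langle v,\hat w\rangle)]\le F(w/\eta,\eta).
\]
As $\eta\to0$, the right side tends to $\E[\phi(Y_k)]$ by Fact~\ref{fact:limit}.

\emph{Part (b).} Reducing the sample size to $k-1$ raises the threshold. By optional stopping, this can only increase a convex loss. So (a) handles $x^2$ and $(x-c)_+^3$.

Let $\phi(x)=(c-x)_+^3$, so that $\tilde f$ is a payoff. Again let $\eta$ divide all the weights. By Claim~\ref{clm:cut}, we may assume that every item of $\cI$ has weight $\eta$. Let $Z_j\ge Z$ be the $k$th largest priority among items other than $j$. Since $\phi$ is nonincreasing and convex,
\[
\E[\phi(\hat W_\cI)]\le\E[\phi(X_{\cI\setminus\{j\}}(Z))]\le\E[\phi(X_{\cI\setminus\{j\}}(Z_j))].
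\]
Multiply by $w_j$, sum over $j$, and use Fact~\ref{fact:basic}(iii):
\begin{equation}\label{eq:start}
W\,\E[\phi(\hat W_\cI)]\le\E\Big[\sum_j\hat w_j\,\phi(\hat W_{\cI\setminus\{j\}})\Big].
\end{equation}

Let $\tilde F$ be the expected value of the payoff $\tilde f$. Let $F_{k-1}$ be that of $f$, with sample size $k-1$. Applying Fact~\ref{fact:basic}(iii) to a list of equal pieces, and then Jensen's inequality,
\begin{equation}\label{eq:palm}
\tilde F(m,z)=z\sum_jm_jF_{k-1}(m-e_j,z)\ \ge\ z\sum_jm_j\,\phi(z\langle v,m-e_j\rangle).
\end{equation}
The last expression is affine in the coordinates of $m$ outside $\cI$. The coordinates of $\hat w/Z$ inside $\cI$ are $0$ or $1$, so rounding leaves them unchanged. Thus the rounded value of $\tilde F$ at $(\hat w/Z,Z)$ is at least the sum in \eqref{eq:start}.

Every item with $w_i>\eta$ has $v_i=0$, so Claims~\ref{clm:super} and~\ref{clm:payoff}(ii) apply. They give
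\[
W\,\E[\phi(\hat W_\cI)]\le\tilde F(w/\eta,\eta)=\sum_jw_j\,F_{k-1}(w/\eta-e_j,\eta).
\]
The factor $F_{k-1}(w/\eta-e_j,\eta)$ depends on $j$ only through whether $j\in\cI$. In both cases it tends to $\E[\phi(Y_{k-1})]$ as $\eta\to0$, by Fact~\ref{fact:limit}.
\end{proof}

\section{Discussion and the Uniform Case}
Why do the two tails behave differently? Among $M$ equal weights, a given item is sampled with probability $k/M$, which is convex in $M$. Cutting up the other items makes the number of its competitors fluctuate more, and this can \emph{raise} its chance of being sampled. So tiny weights are not quite the worst case for underestimation. The payoff $\tilde f$ corrects for this. By \eqref{eq:palm}, it essentially multiplies the loss by $M$, at the price of one sample.

For the whole sum, Theorem~\ref{thm:total} says that the KMV calculation in \cite{DFMSZ23} already describes the worst list of each length. It also gives a bound that ignores the largest items.

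\begin{corollary}\label{cor:unif}
Let $n>k$, and let $\tau$ be the $(k+1)$st smallest of $n$ independent uniform variables on $(0,1)$. For every list of length $n$, and every $0\le h<k$,
\[
\hat W\preceq\frac{kW}{n\tau}\qquad\text{and}\qquad \hat W-W\preceq T_h\Big(\frac{k-h}{\Gamma_{k-h+1}}-1\Big).
\]
\end{corollary}
\begin{proof}
Among lists of length $n$ and sum $W$, equal weights maximize every $T_j$. This gives the first bound.

For the second, raise the $h$ largest weights to $H$, which lowers no $T_j$. For fixed $u$ and large $H$, these items are estimated exactly, and the rest receive a sample of size $k-h$. The errors have mean zero and are at least $-T_h$. So $\E(c-\text{error})_+$ converges as $H\to\infty$, and the comparison passes to the limit. Now cut the remaining items finely, using Claim~\ref{clm:cut} and Fact~\ref{fact:limit}.
\end{proof}

Priority sampling is unbiased for products: $\E[\prod_{i\in A}\hat w_i]=\prod_{i\in A}w_i$ whenever $|A|\le k$ \cite{DLT07}. Among methods with this property, its worst-case moments are exactly optimal.

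\begin{corollary}
Let $2\le p\le k<n$. Consider methods that return nonnegative estimates, at most $k$ of them nonzero, and that are unbiased for products of $p$ distinct weights. Among these methods, priority sampling minimizes the worst case of $\E[\hat W^p]$ over lists of length $n$ and sum $W$.
\end{corollary}
\begin{proof}
Maclaurin's inequality gives $\sum_{|A|=p}\prod_{i\in A}\hat w_i\le\binom kp(\hat W/k)^p$. So on equal weights, every such method has $\E[\hat W^p]\ge(kW/n)^p\binom np/\binom kp$. Priority sampling attains equality there, since its $k$ nonzero estimates coincide. By Corollary~\ref{cor:unif}, it does no worse on any other list.
\end{proof}

We have proved part (b) of Theorem~\ref{thm:main} only for subset sums. Whether it extends to arbitrary real coefficients remains open.

\appendix
\section{Proofs of Facts \ref{fact:basic} and \ref{fact:limit}}\label{app:facts}
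\begin{proof}[Proof of Fact~\ref{fact:basic}]
For (i), take a union bound over sets of $k+1$ items, using $\Pr[q_i>z]\le w_i/z$.

For (ii), if $t\le z$, then $\Pr[q_i>z\mid q_i>t]=\max(w_i,t)/\max(w_i,z)$. With independence, this is the martingale property. Up to a stopping time $Z'$, the martingale is bounded by $w_i+Z'$, which justifies optional stopping.

For (iii), we use the leave-one-out argument of \cite{DLT07,DFMSZ23}. Let $Z_i$ be the $k$th largest of the other priorities, or $0$ if $n\le k$. Item $i$ is sampled exactly when $q_i>Z_i$. In that case $Z=Z_i$ and $\hat w_{-i}=\hat w^{(i)}$. So $\hat w_i\psi(\hat w_{-i})=X_i(Z_i)\psi(\hat w^{(i)})$. Averaging over $u_i$ replaces $X_i(Z_i)$ by $w_i$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:limit}]
The reciprocal priorities, marked by their types, converge to a Poisson process of rate $W$. Its marks are independent, with probabilities $w_i/W$, and its $(k+1)$st point is $\Gamma_{k+1}/W$. With probability tending to $1$, all sampled items have weight below $Z$ and so receive the estimate $Z$. This gives convergence in distribution. The estimate is at most a constant times $W+kZ$, so Fact~\ref{fact:basic}(i) gives the required uniform integrability.
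\end{proof}

\section{Limits of the Comparison}\label{app:limits}
\begin{claim}
For every $k\ge2$, Theorem~\ref{thm:main}(b) is false with $Y_k$ in place of $Y_{k-1}$.
\end{claim}
\begin{proof}
Take $k$ items of weight $1$, and let $\cI$ consist of one more item, of small weight $\epsilon$. Then $\Pr[\hat W_\cI>0]=\epsilon k/(k+1)$. On the other hand, $\Pr[Y_k>0]=1-(k/(k+\epsilon))^k=\epsilon-O(\epsilon^2)$. So $\Pr[\hat W_\cI=0]>\Pr[Y_k=0]$ for small $\epsilon$. Now take $\phi(x)=(1-x/c)_+^3$ with $c>0$ small.
\end{proof}

\begin{claim}
Fix an integer $j\ge0$. For all sufficiently large $k$, there are a list and a subset $\cI$ such that $\E|\hat W_\cI-W_\cI|>\E|Y_{k-j}-W_\cI|$.
\end{claim}
\begin{proof}
Let $t=1+1/(8j+8)$. Let $\cI$ consist of $M\ge 2$ items of weight $1/M$. Add $L$ equal items of total weight $k/t$, and take a sample of size $r$. Let $\sigma$ be the $(r-1)$st smallest reciprocal priority outside $\cI$.

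Apply Claim~\ref{clm:reduce} with $c=1$, and suppose $1<\sigma<2$. Then $\gamma(z)\ge2z>1$ for $z\ge1/\sigma$, while $\gamma(z)\le z<1$ just below $1/\sigma$. So $\zeta=1/\sigma$. Since the conditional mean of $\hat W_\cI$ is $1$, the conditional value of $\frac12\E|\hat W_\cI-1|$ is
\[
\E\big(1-\Bin(M,\sigma/M)/\sigma\big)_+ .
\]
As $M\to\infty$, this tends to $\sigma e^{-\sigma}$, uniformly on $1<\sigma<2$. For other $\sigma$, the conditional value lies in $[0,1]$. We compare two settings.
\begin{itemize}
\item With $r=k$ and $L=2k$, we have $\sigma=2t\cdot\operatorname{Beta}(k-1,k+2)$. Up to $O(k^{-2})$, its mean is $t-3t/(2k)$ and its variance is $t^2/(2k)$.
\item With $r=k-j$ and $L,M\to\infty$, the estimate becomes $Y_{k-j}$, and $\sigma=t\,\Gamma_{k-j-1}/k$. Up to $O(k^{-2})$, its mean is $t-(j+1)t/k$ and its variance is $t^2/k$.
\end{itemize}
In both, $\Pr[\sigma\notin(1,2)]$ is exponentially small in $k$, and $\E|\sigma-t|^3=O(k^{-3/2})$. Expand $\sigma e^{-\sigma}$ to second order at $t$. For large $M$, half the absolute error in the first setting exceeds that in the second by
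\[
\frac{te^{-t}}{k}\Big(\frac{t(2-t)}4-(t-1)\big(j-\tfrac12\big)\Big)+O(k^{-3/2}).
\]
The first term in parentheses is at least $63/256$, and the second is less than $1/8$. So the difference is positive for large $k$.
\end{proof}

\end{document}
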